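\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\h{\hfill$\square$\medskip}
\newcommand{\N}{\mathbb N}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf RENORMINGS FOR THE GENERALIZED SYLVESTER PROBLEM AND THE GENERALIZED FERMAT-TORRICELLI PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} In a nonreflexive Banach space, even three points may have neither a smallest enclosing ball nor a Fermat-Torricelli point. We determine whether this failure can be removed by changing the norm. We prove that every separable Banach space has a strictly convex norm, arbitrarily close to the given one, for which the generalized Sylvester problem and the generalized Fermat-Torricelli problem are solvable for all compact targets. For this norm, every compact set has exactly one Chebyshev center and every finite set has a shortest network. No basis or approximation property is assumed. We also prove that compact targets cannot be replaced by bounded ones: there is a separable Banach space in which, for every equivalent norm, some bounded set has no smallest enclosing ball.

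\medskip
\noindent{\bf Key words.} The smallest enclosing ball problem, the Fermat-Torricelli problem, Chebyshev center, shortest network, renorming}

\section{Introduction and Problem Formulation}

Fermat's problem of minimizing the sum of the distances to given points dates from the 17th century, and Sylvester's problem of the smallest enclosing circle from the 19th. In the plane, a compactness argument shows that both have solutions. In infinite dimensions existence becomes a real question, and Garkavi \cite{gar} found a Banach space containing three points with no smallest enclosing ball.

Nam and Hoang \cite{nh} put the two problems into the following form. Let $F$ be a closed, bounded, convex subset of a space $X$ with $0\in\mbox{int}\,F$, called the \emph{dynamic}, and let $\rho_F$ be its Minkowski function. For a nonempty set $Q$, the \emph{maximal} and \emph{minimal time functions} are
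\[
C_F(x;Q):=\sup_{a\in Q}\rho_F(a-x),\qquad T_F(x;Q):=\inf_{a\in Q}\rho_F(a-x).
\]
Given finitely many targets $\Omega_i$, $i\in I$, and $\Theta_j$, $j\in J$, the \emph{generalized Sylvester problem} seeks the smallest set $x+rF$ that contains each $\Omega_i$ and meets each $\Theta_j$. It is modeled by
\begin{equation}\label{op}
\mbox{minimize }\ \mathcal G(x):=\max\{C_F(x;\Omega_i),\,T_F(x;\Theta_j): i\in I,\ j\in J\},\quad x\in X.
\end{equation}
The \emph{generalized Fermat-Torricelli problem} is
\begin{equation}\label{hr}
\mbox{minimize }\ \mathcal H(x):=\sum_{i\in I}C_F(x;\Omega_i)+\sum_{j\in J}T_F(x;\Theta_j),\quad x\in X.
\end{equation}
If $F$ is the unit ball of a norm and the only target is one set $\Omega_1$, the two problems coincide. Their solutions are then the \emph{Chebyshev centers} of $\Omega_1$.

The existence theorem of \cite{nh} requires reflexivity, finite dimension, or a compact constraint set for $x$. Other positive results concern particular norms, such as dual norms and norms for which the space is $1$-complemented in its bidual, or particular spaces, such as $c_0$ and spaces of continuous functions; see \cite{ams,bs,gal,gar,v97}. Vesel\'y \cite{v97} studied the class (GC) of spaces in which every continuous, nondecreasing, coercive function of the distances to finitely many points attains its minimum. This class does not contain all hyperplanes of $c_0$ \cite{v02}.

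The known renorming theorems go in the negative direction. Konyagin \cite{kon} proved that every nonreflexive Banach space has an equivalent norm for which some three-point set has no Chebyshev center. Vesel\'y \cite{v01} proved that such norms are dense. Analogous renormings destroy Fermat-Torricelli points \cite{kad,v93}.

This paper treats the opposite question: \emph{can the norm always be chosen so that the problems have solutions?} For separable spaces, the answer depends on the targets.
\begin{itemize}
\item For \emph{compact} targets the answer is yes. In every separable Banach space, an arbitrarily small change of $F$ makes (\ref{op}) and (\ref{hr}) solvable for all such targets at once (Theorem \ref{main}). In particular, every separable Banach space is isomorphic to a space in (GC).
\item For \emph{bounded} targets the answer is no. The predual of the Lorentz space $\ell_{2,1}$ has no equivalent norm for which all bounded sets have Chebyshev centers (Theorem \ref{neg}). Moreover, in a separable space containing $c_0$, no equivalent norm gives both existence and uniqueness for all bounded sets (Theorem \ref{c0}).
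\end{itemize}
To our knowledge, the first statement is new even for three-point sets, and no space with the property in Theorem \ref{neg} was known. Section 2 contains the positive results and Section 3 the negative ones.

Our \emph{standing assumptions} are as follows.\\[1ex]
{\em $X$ is a nonzero real Banach space; $F$ is closed, bounded and convex with $0\in\mbox{\rm int}\,F$; all targets are nonempty, closed and bounded; and $I\cup J\neq\emptyset$.}

\section{The Case of Compact Targets: the Existence and Uniqueness of Optimal Solutions}

In this section $X$ is separable. We will construct a gauge for which any point lying far from a certain finite dimensional subspace can be moved strictly closer to all points of a given compact set. Minimizing sequences are then forced to be relatively compact.

We use the equivalent norm $\|\cdot\|$ whose unit ball is $B:=F\cap(-F)$, and write $d(x;E)$ for the corresponding distance. Fix $\kappa\ge1$ with $F\subset\kappa B$, fix $c\in(0,1/2]$, and put
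\[
\ve_n:=c\,4^{-n},\qquad \delta_n:=c\,8^{-n}.
\]
Let $(f_n)$ be a sequence of norm-one functionals separating the points of $X$. For a tuple $x=(x_1,\dots,x_s)\in X^s$, we always set $x_0:=0$.

The first lemma is in the spirit of the principle of local reflexivity \cite{lr}.

\begin{Lemma}\label{fin}
Let $\mathcal A$ be a finite family of nonempty convex subsets of $X$, let $s\in\N$, and let $\delta>0$. There are a closed subspace $Z$ of finite codimension and a finite set $Y\subset X^s$ with the following property. For every $x\in X^s$ there is $y\in Y$ such that, for all $A\in\mathcal A$ and $0\le i,j\le s$,
\[
x_i-x_j\in A+Z\ \Longrightarrow\ y_i-y_j\in A+\delta B.
\]
\end{Lemma}
{\bf Proof:} Call a set $\mathcal S$ of triples $(A,i,j)$ \emph{solvable} if some $y\in X^s$ satisfies $y_i-y_j\in A+\delta B$ for all $(A,i,j)\in\mathcal S$. Form $Y$ by choosing one such $y$ for each solvable $\mathcal S$.

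If $\mathcal S$ is not solvable, then the convex set
\[
D_{\mathcal S}:=\big\{(y_i-y_j-w_\tau)_{\tau=(A,i,j)\in\mathcal S}:\ y\in X^s,\ w_\tau\in A\big\}\subset X^{\mathcal S}
\]
misses $(\delta B)^{\mathcal S}$. By separation, some continuous linear functional $(g_\tau)_{\tau\in\mathcal S}$ on $X^{\mathcal S}$ is strictly positive on $D_{\mathcal S}$. Let $Z$ be the intersection of the kernels of all the finitely many $g_\tau$ obtained in this way. Then $D_{\mathcal S}\cap Z^{\mathcal S}=\emptyset$ for every unsolvable $\mathcal S$. Hence, for each $x\in X^s$, the set of triples with $x_i-x_j\in A+Z$ is solvable. \h

\begin{Lemma}\label{spaces}
There are closed subspaces $X=Z_1\supset Z_2\supset\cdots$ of finite codimension, finite dimensional subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with dense union, and finite sets $Y_M\subset X^M$ as follows. Put $W_0:=F$ and $W_m:=B\cap Z_m$ for $m\ge1$. Then, for every $M\ge1$:\\[1ex]
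{\rm(a)} $Z_{M+1}\subset\ker f_M$.\\
{\rm(b)} $B\subset 2(B\cap E_M)+3W_{M+1}$.\\
{\rm(c)} For every $x\in X^M$ there is $y\in Y_M$ such that
\[
x_i-x_j\in e+\sum_{m=0}^Mt_mW_m+tB+Z_{M+1}
\]
implies
\[
y_i-y_j\in e+\sum_{m=0}^Mt_m(W_m\cap E_M)+t(B\cap E_M)+\delta_MB,
\]
for all $0\le i,j\le M$, all $e\in E_{M-1}$ with $\|e\|\le M$, and all $t,t_0,\dots,t_M\in[0,M]$.
\end{Lemma}
{\bf Proof:} Suppose that $Z_1,\dots,Z_M$ and $E_{M-1}$ have been chosen. The parameters $\pi=(e,t_0,\dots,t_M,t)$ in (c) form a compact set. On $W_0\times\dots\times W_M\times B$, define
\[
\Phi_\pi(w_0,\dots,w_M,b):=e+\sum_m t_mw_m+tb,
\]
and let $A_\pi$ be the range of $\Phi_\pi$. Put $\delta:=\delta_M/3$. Choose a finite set $\Pi$ of parameters such that each $\Phi_\pi$ is uniformly within $\delta$ of some $\Phi_{\pi'}$ with $\pi'\in\Pi$. Apply Lemma \ref{fin} to the family $\{A_{\pi'}+\delta B:\pi'\in\Pi\}$ with $s=M$, obtaining $Z$ and $Y_M$. Set $Z_{M+1}:=Z\cap Z_M\cap\ker f_M$.

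Whenever $y\in Y_M$, $\pi'\in\Pi$ and $y_i-y_j\in A_{\pi'}+2\delta B$, fix a point $(w_0,\dots,w_M,b)$ whose image under $\Phi_{\pi'}$ is within $2\delta$ of $y_i-y_j$. Let $E_M$ be spanned by $E_{M-1}$ together with the following finitely many vectors:
\begin{itemize}
\item the components of all the points just fixed;
\item the $M$-th term of a fixed dense sequence in $X$;
\item vectors of $2B$ whose images in $X/Z_{M+1}$ have a convex hull containing the unit ball of this finite dimensional quotient.
\end{itemize}
The last group gives (b). For (c), take $y$ from Lemma \ref{fin}. If $x_i-x_j\in A_\pi+Z_{M+1}$, then $x_i-x_j\in A_{\pi'}+\delta B+Z$, so $y_i-y_j\in A_{\pi'}+2\delta B$. The image under $\Phi_\pi$ of the corresponding fixed point is therefore within $3\delta$ of $y_i-y_j$. \h

Applying (b) to the difference between $a$ and a nearest point of $E_M$, we obtain:
\begin{equation}\label{apx}
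\mbox{each $a\in X$ has some $a'\in E_M$ with } a-a'\in 3\,d(a;E_M)\,W_{M+1}.
\end{equation}
It follows that $W_m\cap\bigcup_nE_n$ is dense in $W_m$ for $m\geq1$. This also holds for $m=0$, because $F$ is convex with nonempty interior.

We now define the new gauge. For $0\le m\le n$ and $n\ge1$, let
\[
H_{m,n}:=(W_m\cap E_n)+\ve_n(B\cap E_n)\subset 2\kappa B.
\]
A \emph{flow} is a finitely supported family of numbers $\theta_{m,n}\ge0$, indexed by the same pairs, such that
\begin{equation}\label{flow}
\sum_{n\ge m}\theta_{m,n}\le c\sum_{l\le m}\theta_{l,m}\quad\mbox{for every }m\ge1.
\end{equation}
Thus the weight leaving the index $m$ is at most $c$ times the weight arriving there. Put
\[
|\theta|:=\sum_n\theta_{0,n},\qquad H(\theta):=\sum_{m,n}\theta_{m,n}H_{m,n},\qquad U:=\mbox{cl}\bigcup_{|\theta|\le1}H(\theta).
\]
The flows form a convex cone and the sets $H_{m,n}$ are convex, so $U$ is convex. Summing (\ref{flow}) over $m$ shows that the total weight of a flow is at most $2|\theta|$, and that the part with $m\ge1$ is at most $2c|\theta|$. Hence
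\begin{equation}\label{U}
F\subset U\subset(1+3c)F\subset3\kappa B.
\end{equation}
Define $V:X\to\ell_2$ by $Vx:=(\delta_nf_n(x))_n$. This operator is injective, $\|V\|\le c$, and (a) gives $\|Vz\|_2\le2\delta_M\|z\|$ for $z\in Z_M$. Finally, put
\[
p:=\rho_U,\qquad q(x):=p(x)+\|Vx\|_2.
\]

The next proposition is the main step.

\begin{Proposition}\label{key}
Let $K\subset X$ be nonempty and compact, let $s\in\N$, and let $R,\Delta>0$. There are a finite dimensional subspace $E$, a finite set $Y\subset X^s$ and $\gamma>0$ with the following property. Suppose that $x\in(RB)^s$ and $d(x_i-x_j;E)\ge\Delta$ for all distinct $i,j\in\{0,\dots,s\}$. Then some $y\in Y$ satisfies
\[
q(a+y_i-y_j)\le q(a+x_i-x_j)-\gamma\quad\mbox{for all }a\in K\mbox{ and all }i\ne j.
\]
\end{Proposition}
{\bf Proof:} We take $E=E_M$ for a large $M>s$. Below, ``for large $M$'' refers to a threshold depending only on $K,s,R,\Delta$ and the fixed construction. Since $K$ is compact,
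\[
\eta:=3\max_{a\in K}d(a;E_{M-1})\to0\quad\mbox{as }M\to\infty.
\]
Extend $x$ by zeros to an $M$-tuple, and let $y\in Y_M$ be given by Lemma \ref{spaces}(c). Its first $s$ entries will be the required tuple. Fix $a\in K$ and distinct $i,j\le s$, and put
\[
v:=a+x_i-x_j,\qquad v':=a+y_i-y_j.
\]
Choose a flow $\theta$ with $|\theta|\le p(v)$ and a representation
\begin{equation}\label{rep}
v\in\sum_{m,n}\theta_{m,n}h_{m,n}+\delta_MB,\qquad h_{m,n}\in H_{m,n}.
\end{equation}
Define
\[
\alpha:=\sum_{m\le M}\theta_{m,M},\qquad\beta:=\sum_{m\le M<n}\theta_{m,n},\qquad t_m:=\sum_{n\ge M}\theta_{m,n}\quad(0\le m\le M).
\]
Then $\sum_mt_m=\alpha+\beta$, and $t_M\le c\alpha$ by (\ref{flow}).

\emph{Step 1: $\beta$ is bounded below.} Let $\beta'$ be the total weight of the pairs with $m>M$. Summing (\ref{flow}) over $m>M$ gives $\beta'\le c(\beta+\beta')$, so $\beta'\le\beta$. The pairs with $n>M$ therefore have total weight at most $2\beta$. All other terms of the sum in (\ref{rep}) lie in $E_M$, so
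\[
\Delta-\eta\le d(v;E_M)\le4\kappa\beta+\delta_M.
\]
Thus $\beta\ge\beta_0:=\Delta/(8\kappa)$ for large $M$.

\emph{Step 2: passing from $v$ to $v'$.} Let $e\in E_{M-1}$ be the sum of the terms in (\ref{rep}) with $n<M$. For the other terms, use $h_{m,n}\in W_m+\ve_nB$, and recall that $W_m\subset Z_{M+1}$ when $m>M$. By Step 1,
\[
\sum_{n\ge M}\sum_m\theta_{m,n}\ve_n\le\ve_M\alpha+2\beta\ve_{M+1}=\ve_M(\alpha+\beta/2).
\]
By (\ref{apx}), there is $a'\in E_{M-1}$ with $a-a'\in\eta W_M$. Consequently,
\[
x_i-x_j\in(e-a')+\sum_{m=0}^Mt_mW_m+\eta W_M+\big(\ve_M(\alpha+\beta/2)+\delta_M\big)B+Z_{M+1}.
\]
Since $|\theta|\le\|v\|\le2R+\max_{a\in K}\|a\|$, the vector $e-a'$ and all the coefficients here are bounded independently of $M$. So Lemma \ref{spaces}(c) applies for large $M$, with $t_M+\eta$ as the coefficient of $W_M$. Adding $a$ to its conclusion gives
\begin{equation}\label{vp}
v'\in e+\sum_{m=0}^Mt_m(W_m\cap E_M)+\ve_M(\alpha+\beta/2)(B\cap E_M)+2\eta W_M+2\delta_MB.
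\end{equation}

\emph{Step 3: absorbing the errors.} Put $\tau:=\ve_M\beta_0/8$. For large $M$ we have $2\delta_M\le\tau$ and $2\eta+6\tau\le c\beta_0$. By Lemma \ref{spaces}(b),
\[
2\tau B\subset4\tau(B\cap E_M)+6\tau W_M,
\]
and $4\tau\le\ve_M\beta/2$. Combining this with (\ref{vp}) and $\sum_mt_m=\alpha+\beta$, we obtain
\begin{equation}\label{ball}
v'+\tau B\subset e+\sum_{m=0}^Mt_mH_{m,M}+c\beta W_M.
\end{equation}
For any $n'>M$, define $\theta'$ by
\[
\theta'_{m,n}:=\theta_{m,n}\ \ (n<M),\qquad\theta'_{m,M}:=t_m\ \ (m\le M),\qquad\theta'_{M,n'}:=c\beta,
\]
with all other entries zero. For $m<M$, both sides of (\ref{flow}) are the same as for $\theta$. For $m=M$, the condition reads $t_M+c\beta\le c(\alpha+\beta)$, which holds. For $m>M$ it is trivial. Thus $\theta'$ is a flow with $|\theta'|=|\theta|\le p(v)$, and hence
\[
e+\sum_{m=0}^Mt_mH_{m,M}+c\beta(W_M\cap E_{n'})\subset p(v)U.
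\]
The union of the sets $W_M\cap E_{n'}$ is dense in $W_M$, so (\ref{ball}) yields $v'+\tau B\subset p(v)U$. Write $v'=p(v')u$ with $p(u)=1$. Since $\|u\|\le3\kappa$ by (\ref{U}),
\begin{equation}\label{gain}
p(v')+\frac{\tau}{3\kappa}=p\Big(v'+\frac{\tau}{3\kappa}u\Big)\le p(v).
\end{equation}

\emph{Step 4: the term with $V$.} By Lemma \ref{spaces}(b), for each $l\le s$ we have $x_l\in e_l+3RW_M$ with $e_l\in E_{M-1}$ and $\|e_l\|\le2R$. For large $M$, part (c) applied to $x_l-x_0$ gives $y_l\in e_l+3RW_M+\delta_MB$. Hence $\|V(y_l-x_l)\|_2\le(12R+1)\delta_M$, and
\[
\|Vv'\|_2\le\|Vv\|_2+(24R+2)\delta_M.
\]
Since $\delta_M/\ve_M\to0$, the last term is at most $\tau/(6\kappa)$ for large $M$. Together with (\ref{gain}), this proves the assertion with $\gamma:=\tau/(6\kappa)$. \h

\begin{Proposition}\label{seq}
Let $K\subset X$ be nonempty and compact, and let $(x^k)$ be a bounded sequence in $X^s$. There is $y\in X^s$ such that, along a subsequence,
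\[
\limsup_{k\to\infty}\ \max_{a\in K}\big[q(a+y_i-y_j)-q(a+x_i^k-x_j^k)\big]\le0\quad\mbox{for }0\le i,j\le s.
\]
If $s=1$ and $(x^k)$ has no convergent subsequence, the inequality can be made strict for $i\neq j$.
\end{Proposition}
{\bf Proof:} Pass to a subsequence and choose $\Delta>0$ so that each sequence $(x_i^k-x_j^k)_k$ either converges or has mutual distances at least $3\Delta$. In the second case, for every finite dimensional $E$ we have $d(x_i^k-x_j^k;E)\ge\Delta$ for all but finitely many $k$, because bounded subsets of $E$ are totally bounded.

Call $i$ and $j$ equivalent if $(x_i^k-x_j^k)_k$ converges. Let $i^*$ be the least index equivalent to $i$, and put $b_i:=\lim_k(x_i^k-x^k_{i^*})$. If there is only one class, take $y=\lim x^k$. Otherwise, apply Proposition \ref{key} to the entries indexed by the numbers $i^*$ and to the compact set $\bigcup_{i,j}(K+b_i-b_j)$. Since $Y$ is finite, the same points $y_{i^*}$ work for infinitely many $k$. Set $y_i:=y_{i^*}+b_i$. As $q$ is Lipschitz continuous, the upper limit is $0$ for equivalent indices and at most $-\gamma$ for inequivalent ones. \h

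We can now prove the main theorem of this section.

\begin{Theorem}\label{main}
Let $X$ be separable and let $\ve>0$. There is a closed, strictly convex set $\widetilde F$ with
\[
F\subset\widetilde F\subset(1+\ve)F,
\]
symmetric if $F$ is, such that the following hold for the dynamic $\widetilde F$ and all compact targets $\Omega_i$.\\[1ex]
{\rm(i)} If the sets $\Theta_j$ are weakly compact, then {\rm(\ref{op})} and {\rm(\ref{hr})} have optimal solutions. Moreover, there is a smallest set $x+r\widetilde F$ containing each $\Omega_i$ and meeting each $\Theta_j$.\\
{\rm(ii)} If the sets $\Theta_j$ are compact, then every minimizing sequence of either problem has a subsequence converging in norm to an optimal solution.\\
{\rm(iii)} If $J=\emptyset$, then {\rm(\ref{op})} has exactly one optimal solution. So does {\rm(\ref{hr})}, provided that no line meets all the sets $\Omega_i$.
\end{Theorem}
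{\bf Proof:} By (\ref{U}), $(1+3c)^{-1}\rho_F\le q\le(1+c\kappa)\rho_F$. Choose $c$ with $(1+3c)(1+c\kappa)\le1+\ve$, and put
\[
\widetilde F:=\{x:q(x)\le1+c\kappa\}.
\]
The inclusions follow, and the construction preserves symmetry. For nonzero $u$ and $v$, equality in $q(u+v)\le q(u)+q(v)$ forces $Vu$ and $Vv$, hence $u$ and $v$, to be positively proportional. So $\widetilde F$ is strictly convex. Its Minkowski function is a constant multiple of $q$, so we may compute the time functions $C$ and $T$ with $q$. All minimizing sequences are bounded, because the targets are.

(i) Take a minimizing sequence $(x^k)$ of either problem. Passing to a subsequence, we may assume that $C(x^k;\Omega_i)\to r_i$ and $T(x^k;\Theta_j)\to r_j'$. We may also assume that there are $u_j^k\in\Theta_j$, converging weakly to $u_j\in\Theta_j$, with $q(u_j^k-x^k)\to r_j'$. By Mazur's theorem, convex combinations of the tails of $(u_j^k)_{j\in J}$ converge in norm to $(u_j)_{j\in J}$. The same combinations $\bar x^k$ of the points $x^k$ satisfy
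\[
\limsup_kC(\bar x^k;\Omega_i)\le r_i,\qquad\limsup_kq(u_j-\bar x^k)\le r_j'.
\]
Apply Proposition \ref{seq} to $(\bar x^k)$, with $s=1$ and $K=\bigcup_i\Omega_i\cup\{u_j:j\in J\}$. It gives $y\in X$ with $C(y;\Omega_i)\le r_i$ and $q(u_j-y)\le r_j'$ for all $i$ and $j$. Thus $y$ is optimal. In the case of (\ref{op}), the homothet of $\widetilde F$ with center $y$ and optimal radius contains each $\Omega_i$ and each $u_j$.

(ii) Let $K$ be the union of all the targets. Suppose that a minimizing sequence has no convergent subsequence. Proposition \ref{seq} then gives $y$ and $\gamma>0$ with $q(a-y)\le q(a-x^k)-\gamma$ for all $a\in K$ and infinitely many $k$. The objective value at $y$ would be smaller than the infimum, which is impossible. The limit of a convergent subsequence is optimal by continuity.

(iii) Farthest points in compact sets exist. For a strictly convex dynamic and targets with farthest points, \cite[Theorem 3.5]{nh} shows that (\ref{op}) has at most one solution when $J=\emptyset$. Under the same assumptions, \cite[Proposition 3.11]{nh} shows that $\mathcal H$ is strictly convex if no line meets all the $\Omega_i$. Existence follows from (i). \h

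\begin{Corollary}\label{norms}
Every equivalent norm on a separable Banach space can be approximated, uniformly on the unit ball, by strictly convex norms with the following properties.\\[1ex]
{\rm(i)} Every nonempty compact set has exactly one Chebyshev center, and this center depends continuously on the set in the Hausdorff metric.\\
{\rm(ii)} The space belongs to {\rm(GC)}. In particular, every finite set has a Fermat-Torricelli point.\\
{\rm(iii)} Every finite set has a shortest connecting network.
\end{Corollary}
{\bf Proof:} Let $F$ be the unit ball of the given norm, so that $q$ is a norm. If compact sets $K_n$ converge to $K$, their centers form a minimizing sequence for $K$. Thus (i) follows from Theorem \ref{main}(ii) and (iii). Assertion (ii) follows from Proposition \ref{seq} with $s=1$.

For (iii), let $P$ have $n\ge2$ points. It suffices to consider trees with at most $n-2$ additional vertices, and these have finitely many combinatorial types. For a fixed type, the additional vertices $x_1,\dots,x_s$ stay bounded along a minimizing sequence. Each edge has length $q(a+x_i-x_j)$, where $0\le i,j\le s$ and $a\in P\cup(P-P)$ are determined by the type. Proposition \ref{seq} gives a minimizer. \h

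\begin{Remark}{\rm
Separability cannot be omitted from Theorem \ref{main}. Indeed, $\ell_\infty(\Gamma)$ has no equivalent strictly convex norm when $\Gamma$ is uncountable \cite{day}, and in a norm that is not strictly convex some two-point set has several centers.

Nor can the sets $\Theta_j$ be arbitrary closed, bounded, convex sets. For any norm on a nonreflexive space, James's theorem gives a norm-one functional $f$ that does not attain its norm on the unit ball $B$. The targets $B$ and $\{x\in2B:f(x)\ge1\}$ are disjoint and at distance zero, so neither problem has a solution. For the same reason, one cannot impose a constraint such as $f(x)=1$.}
\end{Remark}

\section{The Case of Bounded Targets: the Nonexistence of Optimal Solutions}

In this section $N$ is an arbitrary equivalent norm on $X$, and centers are taken with respect to $N$. We begin with a standard reformulation. A \emph{system of balls} is a family of inequalities $N(y-a_\lambda)\le r_\lambda$ in the unknown $y$, where the families $(a_\lambda)$ and $(r_\lambda)$ are bounded. It is \emph{almost solvable} if it has a solution whenever all the radii are increased by the same positive number.

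\begin{Lemma}\label{sys}
If every nonempty, closed, bounded set has a Chebyshev center, then every almost solvable system of balls has a solution.
\end{Lemma}
{\bf Proof:} Take $R>\sup r_\lambda$, and let $\Omega$ be the closure of the union of the balls with centers $a_\lambda$ and radii $R-r_\lambda$. Then
\[
\sup_{\omega\in\Omega}N(y-\omega)=R+\sup_\lambda\big(N(y-a_\lambda)-r_\lambda\big).
\]
The infimum of this function is at most $R$, so any center of $\Omega$ solves the system. \h

Let $Q_1,Q_2,\dots$ be symmetric subsets of $X$ containing $0$. For $\Lambda\subset\N$, let $Q_\Lambda$ be the set of finite sums $\sum_{r\in\Lambda}z_r$ with $z_r\in Q_r$. Assume that $N\le L_0$ on $Q_{\N}$, and consider the farthest distance functions
\[
\ph_\Lambda(x):=\sup\{N(x+z):z\in Q_\Lambda\}.
\]
They are convex, even, $1$-Lipschitz with respect to $N$, and nondecreasing in $\Lambda$.

The next lemma finds directions in which one of these functions is almost constant. It adapts James's nondistortion argument for $c_0$ \cite{jam} and Rosenthal's disjointification lemma \cite{ros}.

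\begin{Lemma}\label{sel}
For each $\ell\in\N$, let $(u_{\mathbf t})$ be a bounded family in $X$ with an ultrafilter on its index set, and let $v_\ell(\Lambda):=\lim_{\mathbf t}\ph_\Lambda(u_{\mathbf t})$ along this ultrafilter. There are strictly increasing sequences $(r_n)$ and $(\ell_n)$, with $r_n<\ell_n$, for which
\[
v_{\ell_n}(\Lambda_m)<v_{\ell_n}(\Lambda_\infty)+\sigma_m\quad\mbox{for all }m,n\ge1.
\]
Here $\sigma_1:=1$, $\sigma_{m+1}:=4^{-\ell_m}$, $\Lambda_m:=\N\setminus\{r_1,\dots,r_{m-1}\}$ and $\Lambda_\infty:=\bigcap_m\Lambda_m$.
\end{Lemma}
{\bf Proof:} For $f$ in the dual unit ball of $N$, put $\mu_r(f):=\sup_{Q_r}f\ge0$. Then $\sum_r\mu_r(f)\le L_0$ and
\[
\ph_\Lambda(x)=\sup_f\Big[f(x)+\sum_{r\in\Lambda}\mu_r(f)\Big].
\]
Let $D^1,\dots,D^k$ be disjoint subsets of $\Lambda$. Using one almost maximizing $f$ for all $j$, we get $\sum_j[\ph_\Lambda(x)-\ph_{\Lambda\setminus D^j}(x)]\le L_0$. Passing to the limit,
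\begin{equation}\label{disj}
\sum_{j=1}^k\big[v_\ell(\Lambda)-v_\ell(\Lambda\setminus D^j)\big]\le L_0.
\end{equation}

We construct $r_m$ and $\ell_m$ together with decreasing infinite sets $D_m$ and $P_m$, starting from $D_0=P_0=\N$ and $r_0=\ell_0=0$. At stage $m$, split $D_{m-1}\setminus[1,r_{m-1}]$ into more than $mL_0/\sigma_m$ infinite pieces. Call a piece $D$ \emph{good for $\ell$} if
\[
v_\ell(\Lambda_m)<v_\ell(\Lambda_m\setminus D)+\sigma_m.
\]
By (\ref{disj}), at most $L_0/\sigma_m$ pieces fail to be good for a given $\ell$. So, for each $\ell\in P_{m-1}$, some piece is good for all of $\ell_1,\dots,\ell_{m-1},\ell$. One piece $D_m$ serves an infinite set $P_m\subset P_{m-1}$ of such $\ell$. Choose $r_m\in D_m$, and then $\ell_m\in P_m$ with $\ell_m>\max\{r_m,\ell_{m-1}\}$.

In the end, $D_m$ is good at stage $m$ for every $\ell_n$, and $\Lambda_m\setminus D_m\subset\Lambda_\infty$. This gives the assertion. \h

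We write $\ph:=\ph_{\Lambda_\infty}$. Since $\Lambda_m$ is the disjoint union of $\Lambda_\infty$ and $\{r_m,r_{m+1},\dots\}$, we have
\begin{equation}\label{flat}
\ph(x\pm z)\le\ph_{\Lambda_m}(x)\quad\mbox{for }x\in X,\ z\in Q_{\{r_m,r_{m+1},\dots\}}.
\end{equation}

Let $X_0$ be the completion of the finitely supported sequences in the norm
\[
\|x\|:=\sup\Big\{|A|^{-1/2}\sum_{j\in A}|x(j)|:\ A\subset\N\mbox{ finite and nonempty}\Big\}.
\]
This is the usual predual of the Lorentz space $\ell_{2,1}$. The unit vectors form a symmetric, $1$-unconditional basis of $X_0$. We write $x1_G$ and $f1_G$ for the restrictions of vectors and functionals to a set $G\subset\N$.

By the Cauchy-Schwarz inequality, a sum of $k$ disjointly supported vectors of the unit ball has norm at most $\sqrt k$. Hence, for $f\in X_0^*$ and disjoint sets $G_1,\dots,G_k$,
\begin{equation}\label{low}
\sum_{i=1}^k\|f1_{G_i}\|\le\sqrt k\,\|f\|.
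\end{equation}
In particular, $\|f1_{(n,\infty)}\|\to0$ for every $f\in X_0^*$.

Fix a free ultrafilter on $\N$. Its iterated products are ultrafilters on the sets of increasing tuples of each given length, and ``almost all'' refers to them. The following lemma is the usual decomposition along a weak$^*$ null tree, as in estimates of the Szlenk index \cite{szl}.

\begin{Lemma}\label{tree}
Let $\mathcal T$ be a set containing almost all increasing $kl$-tuples. Let $(f_{\mathbf t})_{\mathbf t\in\mathcal T}$ be a bounded family in $X_0^*$, with weak$^*$ closure $\Gamma$. Given $n_0\in\N$ and $\sigma>0$, there are $\mathbf t=(A_1,\dots,A_k)\in\mathcal T$, written as $k$ consecutive groups of $l$ entries, and disjoint finite intervals $G_i\subset(n_0,\infty)$ such that
\[
A_i\subset G_i\quad\mbox{and}\quad d(f_{\mathbf t}1_{G_i};\Gamma-\Gamma)<\sigma\qquad(i=1,\dots,k).
\]
\end{Lemma}
{\bf Proof:} Call $(A_1,\dots,A_i)$ \emph{admissible} if almost all its extensions to $kl$-tuples belong to $\mathcal T$. In that case, let $f^i\in\Gamma$ be the weak$^*$ limit of $f_{\mathbf t}$ over these extensions. The empty tuple is admissible. If $(A_1,\dots,A_{i-1})$ is admissible, then $(A_1,\dots,A_i)$ is admissible for almost all $A_i$, and $f^i\to f^{i-1}$ weak$^*$ along the ultrafilter in $A_i$.

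Fix $0<\xi<\sigma/(k+1)$, and increase $n_0$ so that $\|f^01_{(n_0,\infty)}\|\le\xi$. Suppose that $A_1,\dots,A_{i-1}$ and $n_{i-1}$ have been chosen. Choose $A_i\subset(n_{i-1},\infty)$, keeping admissibility, so that $g^i:=f^i-f^{i-1}$ satisfies $\|g^i1_{[1,n_{i-1}]}\|\le\xi/2$. Then choose $n_i\ge\max A_i$ with $\|g^i1_{(n_i,\infty)}\|\le\xi/2$, and put $G_i:=(n_{i-1},n_i]$.

The resulting tuple $\mathbf t$ lies in $\mathcal T$, and $f_{\mathbf t}=f^0+\sum_ig^i$. Therefore $\|f_{\mathbf t}1_{G_i}-g^i\|\le(k+1)\xi<\sigma$, while $g^i\in\Gamma-\Gamma$. \h

\begin{Theorem}\label{neg}
For every equivalent norm $N$ on the separable space $X_0$, some nonempty, closed, bounded set has no Chebyshev center. Thus {\rm(\ref{op})} and {\rm(\ref{hr})} fail to have solutions for a single bounded target, whatever equivalent norm is used.
\end{Theorem}
{\bf Proof:} By Lemma \ref{sys}, it suffices to construct an almost solvable system of balls with no solution. After scaling, $\|\cdot\|\le N\le L\|\cdot\|$ for some $L$. Let
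\[
Q_r:=\{x:\ \|x\|_\infty\le2^{-r},\ |\mbox{supp}\,x|\le4^r\}.
\]
For $z\in Q_{\N}$ and $|A|=n$,
\[
\sum_{j\in A}|z(j)|\le\sum_r2^{-r}\min\{n,4^r\}\le4\sqrt n.
\]
So $\|z\|\le4$, and we may take $L_0=4L$.

For an increasing $4^\ell$-tuple $\mathbf t$, put $u_{\mathbf t}:=8L\,2^{-\ell}1_{\mathbf t}$, so that $\|u_{\mathbf t}\|=8L$. Apply Lemma \ref{sel} to these families. Let $\mathcal T_n$ be the set of increasing $4^{\ell_n}$-tuples satisfying
\begin{equation}\label{Tn}
\ph_{\Lambda_m}(u_{\mathbf t})\le\ph(u_{\mathbf t})+\sigma_m\quad\mbox{for }m=1,\dots,n+1.
\end{equation}
It contains almost all such tuples. For $\mathbf t\in\mathcal T_n$, choose a subgradient $f_{\mathbf t}$ of $\ph$ at $u_{\mathbf t}$. Then $\|f_{\mathbf t}\|\le L$ and $f_{\mathbf t}(u_{\mathbf t})\ge\ph(u_{\mathbf t})-\ph(0)\ge4L$. That is,
\begin{equation}\label{half}
f_{\mathbf t}(2^{-\ell_n}1_{\mathbf t})\ge1/2.
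\end{equation}
Let $\Gamma_n$ be the weak$^*$ closure of $\{f_{\mathbf t}:\mathbf t\in\mathcal T_n\}$.

\emph{Step 1: the approximate solutions.} We construct $h_n\in Q_{r_n}$ and $g_n\in X_0^*$ by induction. Put $y_n:=h_1+\dots+h_n$ and $y_0:=0$. Apply Lemma \ref{tree} to $\mathcal T_n$ with
\[
l=4^{r_n},\qquad k=4^{\ell_n-r_n},\qquad\sigma=\sigma_{n+1},
\]
and with $n_0\ge n$ beyond the support of $y_{n-1}$. The vectors $b_i:=2^{-r_n}1_{A_i}$ belong to $Q_{r_n}$, and their sum is $\sqrt k\,2^{-\ell_n}1_{\mathbf t}$. By (\ref{half}) and (\ref{low}),
\[
\sum_{i=1}^k\Big[(f_{\mathbf t}1_{G_i})(b_i)-\frac{\|f_{\mathbf t}1_{G_i}\|}{4L}\Big]\ge\frac{\sqrt k}2-\frac{\sqrt k}4=\frac{\sqrt k}4.
\]
Some term is therefore at least $1/(4\sqrt k)\ge2^{-\ell_n}/4$. For such an $i$, put $h_n:=b_i$ and $g_n:=f_{\mathbf t}1_{G_i}$. Then $g_n$ is supported in $(n,\infty)$ and vanishes at $y_{n-1}$, and
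\begin{equation}\label{gn}
g_n(y_n)\ge\frac{\|g_n\|}{4L}+\frac{2^{-\ell_n}}4,\qquad d(g_n;\Gamma_n-\Gamma_n)<\sigma_{n+1}.
\end{equation}
Also $\|y_n\|\le4$, because $y_n\in Q_{\N}$.

\emph{Step 2: the system.} Consider the inequalities
\begin{equation}\label{system}
\ph\big(u_{\mathbf t}\pm(y-y_n)\big)\le\ph(u_{\mathbf t})+\sigma_{n+1}\qquad(n\in\N,\ \mathbf t\in\mathcal T_n).
\end{equation}
By the definition of $\ph$, they form a system of balls with centers $y_n\mp(u_{\mathbf t}+z)$, where $z\in Q_{\Lambda_\infty}$. By (\ref{flat}) and (\ref{Tn}),
\[
\ph\big(u_{\mathbf t}\pm(y_m-y_n)\big)\le\ph(u_{\mathbf t})+\sigma_{\min\{m,n\}+1}.
\]
So $y_m$ satisfies all of (\ref{system}) up to the error $\sigma_{m+1}$, which tends to $0$. The system is almost solvable.

\emph{Step 3: there is no solution.} Suppose that $y\in X_0$ satisfies (\ref{system}). The subgradient inequality gives $|f_{\mathbf t}(y-y_n)|\le\sigma_{n+1}$ for all $\mathbf t\in\mathcal T_n$, and this bound extends to $\Gamma_n$. By the second part of (\ref{gn}),
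\[
|g_n(y-y_n)|\le\sigma_{n+1}\big(2+\|y-y_n\|\big)\le4^{-\ell_n}\big(6+\|y\|\big).
\]
For large $n$, the right side is smaller than $2^{-\ell_n}/4$. The first part of (\ref{gn}) then gives $g_n(y)>\|g_n\|/(4L)$. Since $g_n$ is supported in $(n,\infty)$, it follows that $\|y1_{(n,\infty)}\|>1/(4L)$ for all large $n$. This is impossible, because the finitely supported sequences are dense in $X_0$. \h

If uniqueness is required as well, the obstruction is present in a much larger class of spaces.

\begin{Theorem}\label{c0}
Let $X$ be separable and contain an isomorphic copy of $c_0$. For every equivalent norm $N$ on $X$, some nonempty, closed, bounded set has either no Chebyshev center or more than one.
\end{Theorem}
{\bf Proof:} Suppose that every such set has exactly one center. Let $(e_r)$ be equivalent to the unit vector basis of $c_0$, with $N(e_r)=1$, and put $Q_r:=\{0,\pm e_r\}$. Lemma \ref{sel}, with all $u_{\mathbf t}=0$, gives $\ph_{\Lambda_m}(0)\le\ph(0)+\sigma_m$ for all $m$.

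The function $\ph$ is convex and even, so $0$ is a minimizer. It is the only one, because the minimizers are the centers of the closure of $Q_{\Lambda_\infty}$. Consequently,
\begin{equation}\label{gap}
\inf_D\ph>\ph(0)\quad\mbox{for every closed ball $D$ with }0\notin D.
\end{equation}
Indeed, otherwise the conditions $\ph(y)\le\ph(0)$ and $y\in D$ would form an almost solvable system of balls, and Lemma \ref{sys} would give a second minimizer.

Cover $X$ by closed $N$-balls $D_1,D_2,\dots$ of radius $1/2$. Put $y_0:=0$ and $m_1:=1$. Given $y_{n-1}$ and $m_n$, choose the sign in $y_n:=y_{n-1}\pm e_{r_{m_n}}$ so that $y_n\notin D_n$. This is possible because the two candidates are at distance $2$. By (\ref{gap}), there is $m_{n+1}>m_n$ such that no point of $D_n$ satisfies
\[
\ph(y-y_n)\le\ph(0)+\sigma_{m_{n+1}}.
\]
Taken over all $n$, these inequalities form a system of balls with no solution. By (\ref{flat}), however, $y_k$ satisfies all of them up to the error $\sigma_{m_{k+1}}$, which tends to $0$. This contradicts Lemma \ref{sys}. \h

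\begin{Corollary}
Let $X$ have an unconditional basis. Then $X$ has an equivalent norm for which every nonempty bounded set has exactly one Chebyshev center if and only if $X$ contains no copy of $c_0$.
\end{Corollary}
{\bf Proof:} Necessity follows from Theorem \ref{c0}. If $X$ contains no copy of $c_0$, its basis is boundedly complete, so $X$ is isomorphic to the dual of a separable space \cite[Theorem 1.c.10 and Proposition 1.b.4]{lt}. Let $(z_n)$ be dense in the unit ball of this predual, let $\|\cdot\|$ be the dual norm, and put
\[
N(x)^2:=\|x\|^2+\sum_n2^{-n}x(z_n)^2.
\]
For a nonempty bounded set $\Omega$, the function $x\mapsto\sup_{\omega\in\Omega}N(x-\omega)^2$ is coercive and weak$^*$ lower semicontinuous, so it attains its minimum. It is also strictly convex, since subtracting the strictly convex function $\sum_n2^{-n}x(z_n)^2$ leaves a supremum of convex functions. \h

\section{Concluding Remarks}

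For separable Banach spaces, the nonexistence of optimal solutions with compact targets is always a property of the particular norm, and an arbitrarily small perturbation removes it. With bounded targets, nonexistence can be a property of the space itself.

Three questions remain open here. The first is whether every nonseparable Banach space has an equivalent norm for which all finite sets have Chebyshev centers, uniqueness not being required. The second is whether the existence statement in Theorem \ref{main} can be extended to weakly compact sets $\Omega_i$. The third is whether Theorem \ref{neg}, whose proof uses the symmetry of the norm, also holds for all nonsymmetric dynamics $F$.

\end{document}
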